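# Quadratic games are not the hardest smooth min-max games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stronger constraints for smooth convex–concave functions lead to better worst-case guarantees, and lower bounds show where this process must stop. For methods that may treat the two players differently, the best known lower bounds come from quadratic games. We show that deterministic methods cannot attain these bounds in high dimension. On $L$-smooth $\mu$-strongly-convex–strongly-concave functions with $\kappa=L/\mu>9/2$, no deterministic gradient method reaches the optimal quadratic rate $\sqrt{(\kappa-1)/(\kappa+1)}$. As $\kappa\to\infty$, the constant in front of $\kappa\ln(1/\varepsilon)$ exceeds $1.025$, whereas for bilinear coupling we show that it equals $1$. If function values are also available, the gap persists for $\kappa>8$, with constant $1.007$. Without strong convexity, we raise the deterministic lower bound on the gradient norm after $N$ oracle calls by a factor of $1.75$, for all large $N$.

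## 1 Introduction

We study how fast a method can solve the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),$$

where $f$ is $L$-smooth and $\mu$-strongly-convex–$\mu$-strongly-concave ($\mu$-SCSC). Krivchenko, Gasnikov and Kovalev [1] derived stronger pairwise constraints for this class and used them to certify better linear rates. Exact interpolation conditions are available when the coupling is bilinear [2]. It is natural to ask which rate could be certified if both the constraints and the method were the best possible.

Quadratic games provide a candidate. They give the known lower bounds of order $\kappa\ln(1/\varepsilon)$ [3, 4], and the optimal rate on them is

$$\rho_q=\sqrt{\frac{\kappa-1}{\kappa+1}}\approx e^{-1/\kappa}$$

per gradient evaluation [5, 6]. Shugart and Altschuler [6] proved that methods which treat $x$ and $y$ identically are slower by a factor of $3\sqrt3/4$, and they named non-quadratic games as a direction for further work. Their bound does not cover alternating updates or player-dependent steps. For unrestricted methods we know of no lower bound above $\rho_q$.

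The situation for $\mu=0$ is similar. With initial distance $R$ and an even number $N$ of oracle calls, the optimal gradient norm on quadratics is $LR/(N+1)$ [7, 8]. Yoon and Ryu [8, Section 3.4] remarked that a non-biaffine instance may improve this constant.

Non-quadratic instances are known to be harder in related settings. For minimization this was shown by Drori [9] and by Drori and Taylor [10]. For saddle point problems with separate smoothness constants for the blocks, nonlinear coupling changes even the order of the complexity [11]. In that construction, as in ours, distant coordinates interact at the solution although each query reveals only the next one. For the class of [1] the order is already known, so any gain must survive an exact computation of the Lipschitz constant.

We prove three results. The lower bounds concern deterministic methods in sufficiently high dimension and need no linear-span assumption.

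- For $\kappa>9/2$, the rate $\rho_q$ is unattainable from gradients alone, and relative distance $\varepsilon$ requires at least $\frac{9\kappa-2}{\sqrt{77}}\ln\frac1{2\varepsilon}$ calls. With function values, the same holds for $\kappa>8$ with the factor $\frac{8\kappa-1}{\sqrt{63}}$ (Theorem 2).
- For bilinear coupling, the rate $e^{-(1-o(1))/\kappa}$ is attainable as $\kappa\to\infty$ (Theorem 3). Thus the gap in the leading constant is caused by nonlinear coupling.
- For $\mu=0$ and large $N$, no method guarantees a gradient norm below $1.75\,LR/N$, even for bilinear coupling (Theorem 4).

The first result turns a weakness of finite characterizations into a hard instance. A vector field with nonzero curl is not a gradient, but it can agree with one on any four points. We build a chain of planar functions, each of which has to imitate such a field only at the origin and during three queries.

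## 2 Preliminaries

Norms are Euclidean and $z=(x,y)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. As in [1], $\mathcal S_{\mu,L}$ is the class of $L$-smooth $\mu$-SCSC functions, and $g^z=(\nabla_xf,-\nabla_yf)$ is the operator of $f$. We allow $\mu=0$. A function is *bilinearly coupled* if it has the form $p(x)+\langle x,By\rangle-q(y)$.

**Definition 1.** A *gradient method* produces points $z_0,\dots,z_N$, where $z_t$ is an arbitrary deterministic function of $\nabla f(z_0),\dots,\nabla f(z_{t-1})$. A *first-order method* may also use $f(z_0),\dots,f(z_{t-1})$. Both may depend on $\mu$, $L$, $N$ and the dimensions.

Thus $z_N$ is the output after $N$ calls. An iteration of simultaneous gradient descent–ascent (Sim-GDA) costs one call, and an alternating iteration (Alt-GDA) costs two. The starting point is the origin, so the initial distance to a saddle point $z_*$ is $\|z_*\|$.

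**Definition 2.** Let $I_0\subset\dots\subset I_N$ be sets of coordinates of $\mathbb R^n\times\mathbb R^{n'}$. A *resisting rule* receives points $\zeta_0,\dots,\zeta_{N-1}$ one at a time, with $\zeta_t$ supported on $I_t$. It immediately answers $\zeta_t$ with a vector supported on $I_{t+1}$. At the end it names a function $h\in\mathcal S_{\mu,L}$ whose gradients at these points are the answers given. A rule *with values* also announces $h(\zeta_t)$ at step $t$.

We use the interpolation conditions for smooth, possibly nonconvex, functions.

**Theorem 1** (Smooth interpolation [12, 13]). *A finite sequence $\{(w_i,g_i,\phi_i)\}$ consists of points, gradients and values of a $K$-smooth function if and only if, for all $i,j$,*

$$\Big|\phi_i-\phi_j-\tfrac12\langle g_i+g_j,w_i-w_j\rangle\Big|\le\frac K4\|w_i-w_j\|^2-\frac1{4K}\|g_i-g_j\|^2 .$$

## 3 Auxiliary results

### 3.1 From resisting rules to arbitrary methods

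The next lemma is the usual rotation argument [7, 14], adapted to a function that is chosen during the run.

**Lemma 1.** *Consider a resisting rule and a gradient method, or a rule with values and a first-order method. Let $d_x=d_y=\max(n,n')+N+1$. Then there are a function $h$ named by the rule, a function $f\in\mathcal S_{\mu,L}$ and a point $\zeta_N$ supported on $I_N$ with the following property. For every saddle point $\zeta_*$ of $h$, there is a saddle point $z_*$ of $f$ such that*

$$\|z_*\|=\|\zeta_*\|,\qquad \|z_N-z_*\|\ge\|\zeta_N-\zeta_*\|,\qquad \|\nabla f(z_N)\|\ge\|\nabla h(\zeta_N)\| .$$

*If $h$ is bilinearly coupled, so is $f$.*

*Proof.* For matrices $U,V$ with orthonormal columns, put

$$f(x,y)=h(U^\top x,V^\top y)+\frac\mu2\big(\|x\|^2-\|U^\top x\|^2\big)-\frac\mu2\big(\|y\|^2-\|V^\top y\|^2\big).$$

Choose the columns indexed by $I_0$ arbitrarily. When $z_t$ is queried, choose the columns indexed by $I_{t+1}\setminus I_t$ orthogonal to the earlier columns and to the corresponding blocks of $z_0,\dots,z_t$. After $z_N$ is produced, choose all remaining columns in the same way.

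Then $\zeta_t=(U^\top x_t,V^\top y_t)$ is supported on $I_t$ and is known at step $t$. The rule's answer and the columns chosen so far determine the oracle's answer for $f$. The claims hold with $z_*=\operatorname{diag}(U,V)\zeta_*$. ∎

### 3.2 Interpolating a field that is not a gradient

For $w=(u,v)$ and $w'=(u',v')$ we write $w\wedge w'=uv'-vu'$.

**Lemma 2.** *Let $w_0=0$ and $w_1,w_2,w_3\in\mathbb R^2$. There are numbers $\tau_0=0,\tau_1,\tau_2,\tau_3$ such that*

$$|\tau_i-\tau_j+w_i\wedge w_j|\le\Theta\|w_i-w_j\|^2\quad\text{for all }i,j,\tag{1}$$

*in each of the following cases:*

*(a) $\Theta=1/2$;*

*(b) $\Theta=(1+\sqrt2)/2$, and each $\tau_t$ depends only on $w_0,\dots,w_t$.*

*Proof.* (a) System (1) consists of the difference constraints $\tau_i-\tau_j\le\frac12\|w_i-w_j\|^2-w_i\wedge w_j$. It is solvable if the right-hand sides have a nonnegative sum along every simple cycle. By repeating vertices, we can write such a cycle as $q_1,q_2,q_3,q_4,q_5=q_1$. Then

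$$\sum_{i=1}^4q_i\wedge q_{i+1}=(q_3-q_1)\wedge(q_4-q_2)\le\frac{\|q_3-q_1\|^2+\|q_4-q_2\|^2}2\le\frac12\sum_{i=1}^4\|q_{i+1}-q_i\|^2 .$$

The slack in the last inequality is $\frac12\|q_1-q_2+q_3-q_4\|^2$. A common shift gives $\tau_0=0$.

(b) Suppose that the points seen so far satisfy (1) with the constant $\Theta'=\frac\Theta2-\frac1{8\Theta}$. We show that any new point $w$ can be added with the constant $\Theta$. Its number must lie in all the intervals with centers $\tau_i+w_i\wedge w$ and radii $\Theta\|w-w_i\|^2$.

Fix $i,j$, and put $\ell=\|w_i-w_j\|$ and $o=w-(w_i+w_j)/2$. The distance between the two centers is

$$|\tau_i-\tau_j+w_i\wedge w_j+(w_i-w_j)\wedge o|\le\Theta'\ell^2+\ell\|o\|\le\Theta\Big(\frac{\ell^2}2+2\|o\|^2\Big).$$

The last expression is the sum of the two radii. Hence the intervals meet pairwise, and so they have a common point.

With $\tau_1=0$, the first two points satisfy (1) with constant $0$. Two extension steps give the constants $1/2$ and $(1+\sqrt2)/2$. ∎

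Call $\psi:\mathbb R^2\to\mathbb R$ *$K$-admissible* if $\psi(0)=0$, $\nabla\psi(0)=0$, and $\psi-\frac K2(u^2-v^2)$ is $K$-smooth. This quadratic shift is the one that relates Lipschitz and cocoercive operators in [1, Theorem 5]. For an admissible function,

$$\psi+Kv^2\ \text{ is convex},\qquad \psi-Ku^2\ \text{ is concave}.\tag{2}$$

The field that we want to imitate is

$$G(u,v)=(\lambda u-\gamma v,\ \gamma u-\lambda v).$$

Its curl equals $2\gamma$.

**Lemma 3.** *Let $0<\gamma<\lambda\le K$, let $\Theta$ be as in case (a) or (b) of Lemma 2, and assume*

$$(\lambda^2-\gamma^2)\big((2K-\lambda)^2-\gamma^2\big)\ge16\,\Theta^2K^2\gamma^2 .\tag{3}$$

*Then for any $w_1,w_2,w_3\in\mathbb R^2$ there is a $K$-admissible $\psi$ with $\nabla\psi(w_t)=G(w_t)$ for $t=1,2,3$. In case (b), it can be chosen so that $\psi(w_t)$ depends only on $w_1,\dots,w_t$.*

*Proof.* Put

$$M=\begin{pmatrix}\lambda-K&-\gamma\\ \gamma&K-\lambda\end{pmatrix},\qquad Q(w)=\frac K4\|w\|^2-\frac1{4K}\|Mw\|^2 .$$

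The eigenvalues of the form $Q$ are $(\lambda\mp\gamma)(2K-\lambda\pm\gamma)/(4K)>0$, and (3) says that $\sqrt{\det Q}\ge\Theta\gamma$. Hence there is a linear map $E$ of determinant $1$ with $Q(w)\ge\Theta\gamma\|Ew\|^2$. This map preserves $\wedge$.

Let $w_0=0$ and apply Lemma 2 to the points $Ew_i$. Set $g_i=Mw_i$ and $\phi_i=\frac12\langle Mw_i,w_i\rangle+\gamma\tau_i$. Then

$$\Big|\phi_i-\phi_j-\tfrac12\langle g_i+g_j,w_i-w_j\rangle\Big|=\gamma\,|\tau_i-\tau_j+w_i\wedge w_j|\le Q(w_i-w_j).$$

Theorem 1 provides a $K$-smooth interpolant $\phi$. Take $\psi=\phi+\frac K2(u^2-v^2)$. ∎

## 4 A tighter lower bound for smooth SCSC functions

### 4.1 The hard functions

We scale so that $L=1$ and $\mu=1/\kappa$. Let

$$\nu=\tfrac29\ \text{ for gradient methods},\qquad \nu=\tfrac18\ \text{ for first-order methods},$$

and assume $\kappa>1/\nu$. Put $\sigma=\sqrt{1-\nu^2}$ and define $\rho\in(0,1)$ by

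$$\frac{1-\rho^2}{2\rho}=\frac{\sigma}{\kappa-\nu}.\tag{4}$$

At $\rho_q$, the left-hand side equals $1/\sqrt{\kappa^2-1}$. Since $(\kappa-\nu)^2-\sigma^2(\kappa^2-1)=(\nu\kappa-1)^2>0$, we have $\rho>\rho_q$. Next, set

$$K=\frac{1-\mu}8,\qquad\lambda=\frac{\nu-\mu}{1+\rho^2},\qquad\gamma=\frac{2\nu\lambda}\sigma .$$

From $1+\rho^2>2/(1+\mu)$ we get

$$0<\lambda\le\frac{(\nu-\mu)(1+\mu)}2\le\frac{\nu(1-\mu)}2=4\nu K.\tag{5}$$

In particular, $0<\gamma<\lambda\le K$. Write $\beta=\gamma^2/\lambda^2=4\nu^2/\sigma^2$. By (5), condition (3) follows from

$$(1-\beta)\big((2-4\nu)^2-16\nu^2\beta\big)\ge16\,\Theta^2\beta .$$

For $\nu=2/9$ and $\Theta=1/2$, this reads $\frac{61}{77}\cdot\frac{6676}{6237}\ge\frac{64}{77}$, which is true. For $\nu=1/8$ and $\Theta=(1+\sqrt2)/2$, the left-hand side exceeds $2$ and the right-hand side is below $1.5$. So Lemma 3 applies in case (a) for gradient methods and in case (b) for first-order methods.

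On sequences indexed by $\mathbb Z$, let $(Sx)_j=x_{j-1}$, $(Tx)_j=x_{j+1}$ and $C=(S+T)/2$. Define the polynomials

$$m(c)=1+\rho^2-2\rho c,\qquad a(c)=\mu+\lambda m(c)(1-c^2),\qquad b(c)=\sigma+\gamma\rho c-\gamma m(c)c^2,$$

and the operators

$$A=a(C),\qquad B=(T-C)\,b(C),\qquad P=\tfrac12(\rho-T)(1+T^2).$$

Here $A^\top=A$, $B^\top=-B$ and $P^\top P=m(C)C^2$. Both $A$ and $B$ couple indices at distance at most $4$.

Fix $n\ge N+8$ and identify $\mathbb R^n$ with the sequences supported on $\{1,\dots,n\}$. Let $\bar x=(\rho^j)_{j=1}^n$. Let $r$ agree with $(A+B)\bar x$ at the indices $1,\dots,4$ and vanish elsewhere. For $K$-admissible functions $\psi_j,\widetilde\psi_j$, define

$$\Psi(x,y)=\frac12\sum_{j=1}^{n-4}\Big[\psi_j\big((Px)_j,(Py)_{j+1}\big)+\widetilde\psi_j\big((Px)_{j+1},(Py)_j\big)\Big],$$

$$h(x,y)=\tfrac12\langle x,Ax\rangle+\langle x,By\rangle-\tfrac12\langle y,Ay\rangle-\langle r,x-y\rangle+\Psi(x,y).\tag{6}$$

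The $j$-th term of $\Psi$ involves only the indices $j,\dots,j+4$.

The two factors of $P$ have different roles. The first annihilates the intended solution $(\rho^j)$. The second annihilates the frequency $c=0$, at which the smoothness bound is tight.

**Lemma 4.** *For every choice of $K$-admissible functions, $h\in\mathcal S_{\mu,1}$.*

*Proof.* By (2), $\Psi+K\|Py\|^2$ is convex and $\Psi-K\|Px\|^2$ is concave. In particular, $\Psi$ is convex–concave. Since $a\ge\mu$ on $[-1,1]$, the function $h$ is $\mu$-SCSC.

For smoothness it suffices that $\frac12\|z\|^2\pm h$ be convex. This follows if the operators

$$\begin{pmatrix}1+A&B\\B^\top&1-A-2KP^\top P\end{pmatrix},\qquad\begin{pmatrix}1-A-2KP^\top P&-B\\-B^\top&1+A\end{pmatrix}$$

are positive semidefinite. Under the Fourier transform, $C$ becomes multiplication by $c=\cos\omega$, and $T-C$ becomes a multiplier of modulus $\sqrt{1-c^2}$. As $1+a>0$, both conditions reduce to

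$$(1-c^2)\,b^2\le(1+a)(1-a-2Kmc^2),\qquad c\in[-1,1].\tag{7}$$

Put $t=\lambda m\ge0$, $s=\mu+t=\nu-2\rho\lambda c$ and $e=\sigma+\gamma\rho c$. Then $a=s-tc^2$ and $b=e-\gamma mc^2$. We have $0\le m\le2+2|c|\le3+c^2$, so $1-mc^2/4\ge(1-c^2)(1+c^2/4)$. Therefore

$$1-a-2Kmc^2\ge(1-c^2)\Big(1-s+\frac{1-\mu}4c^2\Big).$$

Using $1+a=1+s-tc^2\ge1+\mu$, we see that (7) follows from

$$b^2\le1-s^2-t(1-s)c^2+\frac{1-\mu^2}4c^2 .\tag{8}$$

By (5), $\lambda\le\nu/2$ and $\gamma\le\nu^2/\sigma\le\sigma/6$. Hence $2e-\gamma mc^2\ge2\sigma-6\gamma\ge\sigma$, and

$$b^2=e^2-\gamma mc^2(2e-\gamma mc^2)\le e^2-2\nu tc^2 .$$

Because $\sigma\gamma=2\nu\lambda$, the terms linear in $c$ cancel in

$$e^2+s^2=1+\rho^2(\gamma^2+4\lambda^2)c^2\le1+\frac{\nu^2}{\sigma^2}c^2 .$$

Finally, $t(1-2\nu-s)\le t(1-2\nu-t)\le(1-2\nu)^2/4$. Thus the right-hand side of (8) exceeds the left-hand side by at least

$$c^2\Big(\frac{1-\mu^2}4-\frac{\nu^2}{\sigma^2}-\frac{(1-2\nu)^2}4\Big)\ge c^2\Big(\nu-\frac54\nu^2-\frac{\nu^2}{\sigma^2}\Big)\ge0 .\qquad∎$$

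**Lemma 5.** *The saddle point $\zeta_*$ of $h$ satisfies $\|\zeta_*-(\bar x,\bar x)\|\le C_\kappa\rho^n$, where $C_\kappa$ depends neither on $n$ nor on the admissible functions.*

*Proof.* On the two-sided sequence $(\rho^j)$, the operators $T$ and $C$ act as multiplication by $\rho$ and by $(1+\rho^2)/(2\rho)$. So $P$ and $m(C)$ annihilate this sequence. The operator $A+B$ multiplies it by

$$\mu-\frac{1-\rho^2}{2\rho}\Big(\sigma+\gamma\,\frac{1+\rho^2}2\Big)=\mu-\frac{\sigma}{\kappa-\nu}\cdot\frac{1-\mu\nu}\sigma=0 .$$

At $(\bar x,\bar x)$, every planar function is therefore evaluated at the origin, and $\nabla\Psi=0$. Both blocks of the operator of $h$ equal $(A+B)\bar x-r$, restricted to $\{1,\dots,n\}$. This vector vanishes except in its last four entries, which are $O(\rho^n)$. Strong monotonicity of the operator gives the claim. ∎

### 4.2 The resisting rule

A single multiplication by $B$ would reveal four new indices. The planar functions cancel three of them.

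**Lemma 6.** *Let $I_t$ consist of the indices $1,\dots,t+3$ in both blocks. There is a resisting rule that names only functions of the form (6). For $\nu=1/8$, there is such a rule with values.*

*Proof.* Consider the query $\zeta_t=(x,y)$ and put $k=t+3$. We treat $\psi_j$ and $\widetilde\psi_j$ according to the position of $j$.

1. If $j>k$, the argument is the origin. We use value $0$ and gradient $G(0)=0$.
2. If $k-2\le j\le k$, we use $G$ at the argument as the gradient. If a value is required, we take it from case (b) of Lemma 3.
3. If $j<k-2$, the function has already been fixed, and we use its true value and gradient.

Each function spends at most three queries in the second stage. When it leaves that stage, or when the queries end, we fix it by Lemma 3. All answers then agree with the resulting $h$.

It remains to check the support of the answer. An index $i\ge k+2\ge5$ occurs only in terms of $\Psi$ with $j\ge k-2$, and all these terms use $G$. Extending the sum over $j$ to all of $\mathbb Z$ changes nothing at this index. Indeed, terms with $j\le0$ do not involve it, and terms with $j>n-4$ have zero argument.

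At such indices, $\nabla_x\Psi$ therefore equals $P^\top(\lambda Px-\gamma CPy)$, and $-\nabla_y\Psi$ equals $P^\top(\lambda Py-\gamma CPx)$. So the operator of $h$ agrees there with $(\widehat Ax+\widehat By,\ \widehat Ay+\widehat Bx)$, where

$$\widehat A=A+\lambda m(C)C^2=\mu+\lambda m(C),$$

$$\widehat B=B-\gamma m(C)C^3=(T-C)(\sigma+\gamma\rho C)-\gamma\,T\,m(C)C^2 .$$

Expand these operators in powers of $S=T^{-1}$. The highest power in $\widehat A$ is $S$. The two summands of $\widehat B$ have leading terms $-\frac{\gamma\rho}4S^2$ and $+\frac{\gamma\rho}4S^2$, which cancel. Hence neither operator moves the support beyond $k+1$. ∎

**Theorem 2.** *Consider a gradient method with $\kappa>9/2$ and $\nu=2/9$, or a first-order method with $\kappa>8$ and $\nu=1/8$. Let $\rho>\rho_q$ be given by (4). For every $N$ there is $f\in\mathcal S_{\mu,L}$, in a finite dimension depending only on $\kappa$ and $N$, such that $z_*\ne0$ and*

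$$\|z_N-z_*\|\ge\tfrac12\rho^N\|z_*\| .$$

*In particular, guaranteeing $\|z_N-z_*\|\le\varepsilon\|z_*\|$ in all dimensions requires*

$$N\ge\frac{\kappa-\nu}{\sqrt{1-\nu^2}}\,\ln\frac1{2\varepsilon}.$$

*Proof.* Apply Lemma 1 to the rule of Lemma 6. The point $\zeta_N$ vanishes at all indices above $N+3$. By Lemma 5,

$$\frac{\|z_N-z_*\|}{\|z_*\|}\ge\frac{\big(2\sum_{j=N+4}^n\rho^{2j}\big)^{1/2}-C_\kappa\rho^n}{\big(2\sum_{j=1}^n\rho^{2j}\big)^{1/2}+C_\kappa\rho^n}.$$

The right-hand side tends to $\rho^{N+3}$ as $n\to\infty$. Since $\rho^3>\rho_q^3>(7/11)^{3/2}>1/2$, a large $n$ gives the first claim. The second follows from $\ln(1/\rho)\le\sinh\ln(1/\rho)=\sigma/(\kappa-\nu)$. ∎

Consequently, no dimension-free constraints for $\mathcal S_{\mu,L}$, on any number of points, can certify a factor below $\rho$ per call for such a method.

If we instead take $\nu=\mu$ and $\Psi=0$, then $\lambda=\gamma=0$ and (7) holds trivially. The construction reduces to the usual bilinear chain, with rate $\rho_q$.

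## 5 Functions with bilinear coupling

### 5.1 The linear rate

The leading constant of Theorem 2 cannot be obtained from bilinearly coupled functions. To show this, we combine the averaging of accelerated primal–dual methods [15] with the quadratic form that Alt-GDA conserves on bilinear games [16].

**Theorem 3.** *For every $\delta\in(0,1/3)$ there is $\kappa_\delta$ with the following property. If $\kappa\ge\kappa_\delta$, then some gradient method satisfies*

$$\|z_N-z_*\|\le\sqrt{(\kappa+2)/\delta}\;e^{-(1-3\delta)N/\kappa}\,\|z_*\|$$

*for all even $N$ and all bilinearly coupled $f\in\mathcal S_{\mu,L}$.*

*Proof.* Let $L=1$, $\eta=2(1-\delta)$ and $\theta=\eta^2\mu/(1+\delta)$. The method keeps two points $z,\tilde z$, both initially at the origin, and outputs $z$. One round uses two calls:

$$\begin{aligned}
u&=(1-\theta)\tilde z+\theta z,\\
x'&=x-\eta\big[\nabla_xf(u_x,y)+\mu(\hat x-u_x)\big],&\hat x&=(x+x')/2,\\
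y'&=y+\eta\big[\nabla_yf(x',u_y)-\mu(\hat y-u_y)\big],&\hat y&=(y+y')/2,\\
z^+&=\delta z+(1-\delta)z',&\tilde z^+&=(1-\theta)\tilde z+\theta\hat z.
\end{aligned}$$

The equations for $x'$ and $y'$ are solved by a scalar division.

The round commutes with translations, so in its analysis we assume $z_*=0$. Write $f=p(x)+\langle x,By\rangle-q(y)$, where $\|B\|\le1$, and drop constants so that $p(0)=q(0)=0$. Then $\phi(z)=p(x)+q(y)-\frac\mu2\|z\|^2$ is convex and $1$-smooth, with minimum $\phi(0)=0$. Put $g=\nabla\phi(u)$, $\Delta=z'-z$ and

$$V(z)=\|z\|^2-\eta\langle x,By\rangle,\qquad\text{so that}\qquad\delta\|z\|^2\le V(z)\le2\|z\|^2 .$$

The updates read $\Delta_x=-\eta(g_x+\mu\hat x+By)$ and $\Delta_y=-\eta(g_y+\mu\hat y-B^\top x')$. Taking inner products with $2\hat x$ and $2\hat y$ gives $V(z')-V(z)=-2\eta\langle g+\mu\hat z,\hat z\rangle$. Since $V$ is quadratic,

$$V(z^+)\le V(z)-\eta^2\langle g,\hat z\rangle-\eta^2\mu\|\hat z\|^2-\delta^2(1-\delta)\|\Delta\|^2 .$$

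We also have $\tilde z^+-u=\theta\Delta/2$ and $\phi(u)-\langle g,u\rangle\le-\frac12\|g\|^2$. By smoothness and convexity,

$$\phi(\tilde z^+)\le(1-\theta)\phi(\tilde z)+\theta\langle g,\hat z\rangle-\frac\theta2\|g\|^2+\frac{\theta^2}8\|\Delta\|^2 .$$

For $W=V(z)+\frac{\eta^2}\theta\phi(\tilde z)$, these two estimates yield

$$W^+-(1-\theta)W\le\theta\big(V(z)-(1+\delta)\|\hat z\|^2\big)-\frac{\eta^2}2\|g\|^2-\Big(\delta^2(1-\delta)-\frac{\eta^2\theta}8\Big)\|\Delta\|^2 .\tag{9}$$

By the $x$-update, $V(z)=\|z\|^2+\langle x,\Delta_x+\eta g_x+\eta\mu\hat x\rangle$. Substitute $z=\hat z-\Delta/2$. For $\eta\mu\le\delta/2$, Young's inequality gives

$$V(z)\le(1+\delta)\|\hat z\|^2+C_\delta\big(\|\Delta\|^2+\|g\|^2\big),$$

with $C_\delta$ depending only on $\delta$. Since $\theta\le4\mu$, the right-hand side of (9) is nonpositive once $\mu$ is small enough in terms of $\delta$.

Initially, $W$ is at most $\kappa+2$ times the squared distance to the solution. The theorem follows from $W\ge\delta\|z\|^2$ and $\theta/4\ge(1-3\delta)\mu$. ∎

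### 5.2 The gradient norm

For the gradient norm, bilinearly coupled functions are already harder than quadratics. The idea is to join the two ends of a bilinear chain by a convex function that hides the connection until the far end is reached.

Let $F(s)=\int_0^s\sqrt{1-t^2}\,dt$, and define $\alpha_*$ by $F(\alpha_*)=\pi/8$. Since $F(0.404)>0.39272>\pi/8$, we have

$$c_*:=\frac1{\sqrt2\,\alpha_*}>1.75 .$$

**Lemma 7.** *For every $\alpha\in(\alpha_*,1)$ there is a convex function $p:\mathbb R^2\to\mathbb R$ with Lipschitz gradient such that $\nabla p(\alpha,\alpha)=(-\alpha,\alpha)$ and, for all $s\in\mathbb R$,*

$$\partial_2p(s,0)=0,\qquad s^2+\big(\partial_1p(s,0)\big)^2\ge1 .$$

*Proof.* Let $\bar s$ be the projection of $s$ onto $[0,\sqrt{1-\alpha^2}]$. Define $p_0$ by $p_0(0)=0$ and $p_0'(s)=-\sqrt{1-\bar s^2}$. Then $p_0$ is convex, its derivative is bounded and Lipschitz, and $s^2+p_0'(s)^2\ge1$.

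The function $p_0(s)+\alpha s$ attains its minimum at $s=\sqrt{1-\alpha^2}$. This minimum is minus the area of the part of the unit quarter disc above height $\alpha$, that is, $F(\alpha)-\pi/4$. Put $\epsilon=F(\alpha)-\pi/8>0$ and $l(s,t)=\alpha(t-s)-\pi/8$. Then

$$l(s,0)\le p_0(s)-\epsilon\quad\text{for all }s,\qquad l(\alpha,\alpha)=p_0(\alpha)+\epsilon .\tag{10}$$

Define the convex function

$$p(s,t)=\max_{0\le\theta\le1}\big[(1-\theta)p_0(s)+\theta\,l(s,t)+\epsilon\,\theta(1-\theta)\big].$$

The maximizer $\theta$ is the projection of $(l-p_0+\epsilon)/(2\epsilon)$ onto $[0,1]$, so it is Lipschitz in $(s,t)$. Hence $\nabla p=(1-\theta)(p_0',0)+\theta(-\alpha,\alpha)$ is Lipschitz too. By (10), $\theta=0$ on the line $t=0$ and $\theta=1$ at $(\alpha,\alpha)$. ∎

**Theorem 4.** *For every $c<c_*$, and in particular for $c=1.75$, there is $N_c$ with the following property. For every $N\ge N_c$ and every first-order method, there is a bilinearly coupled $f\in\mathcal S_{0,L}$ in dimension $O(N)$, with a saddle point $z_*\ne0$, such that*

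$$\|\nabla f(z_N)\|\ge c\,\frac{L\|z_*\|}N .$$

*Proof.* Choose $\alpha\in(\alpha_*,1)$ with $c<1/(\sqrt2\alpha)$. Take $p$ from Lemma 7, and let $K_p$ be its smoothness constant. Put $n=\lceil(N+1)/2\rceil$ and $w=\sqrt N$.

In this proof, subscripts of $x$ and $y$ denote the scalar coordinates $x_0,\dots,x_n$ and $y_1,\dots,y_n$. Set $\xi_0=x_0/\sqrt w$, $\xi_n=x_n/\sqrt w$, and $\xi_j=x_j$ otherwise. Define

$$h(x,y)=p(\xi_0,\xi_n)+\sum_{j=1}^ny_j(\xi_{j-1}-\xi_j).$$

This function is convex–concave and $L_h$-smooth with $L_h=2+K_p/w$. The point $\zeta_*$ with all $\xi_j$ and all $y_j$ equal to $\alpha$ is stationary, and $\|\zeta_*\|^2\le2\alpha^2(n+w)$.

Let $I_t$ consist of the first $t$ coordinates in the order $x_0,y_1,x_1,\dots,y_n,x_n$. Since $\partial_2p(\xi_0,0)=0$, the true values and gradients of $h$ form a resisting rule. As $N\le2n-1$, a point $\zeta_N$ supported on $I_N$ has $x_n=y_n=0$. At such a point, two telescoping sums give

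$$\sum_{j=1}^n\partial_{y_j}h=\xi_0,\qquad\sqrt w\,\partial_{x_0}h+\sum_{j=1}^{n-1}\partial_{x_j}h=\partial_1p(\xi_0,0).$$

By the Cauchy–Schwarz inequality and Lemma 7, $\|\nabla h(\zeta_N)\|^2\ge1/(n+w)$. Therefore

$$\frac{N\,\|\nabla h(\zeta_N)\|}{L_h\|\zeta_*\|}\ge\frac N{\sqrt2\,\alpha\,(2+K_p/w)(n+w)}\longrightarrow\frac1{\sqrt2\,\alpha}>c\qquad(N\to\infty).$$

Apply Lemma 1 to $(L/L_h)\,h$. ∎

## 6 Conclusion

We showed that no strengthening of the constraints for smooth min-max games can extend the optimal quadratic guarantees of deterministic methods to the whole class. This holds for the linear rate when $\kappa>9/2$ (or $\kappa>8$ with function values), and for the gradient norm when $\mu=0$ and $N$ is large.

For gradient methods, the optimal constant in front of $\kappa\ln(1/\varepsilon)$ is asymptotically $1$ under bilinear coupling. In general it lies between $9/\sqrt{77}>1.025$ and $2$, where the upper value is attained by operator extrapolation [17]. The optimal constant in front of $LR/N$ lies between $1.75$ and $4$, where the upper value is attained by the fast extragradient method [18]. We do not claim that our constants are sharp. The range $\kappa\le9/2$ and the case of randomized methods are not covered by our lower bounds.
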